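\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\HH}{\mathbb H}
\newcommand{\LL}{\mathcal L}
\newcommand{\DF}{\mathcal D}
\newcommand{\Db}{\breve D}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\dy}{\mathbb D}
\newcommand{\ups}{\upsilon}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}

\title{The bias of sieve profile estimators beyond the product bound}
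\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We sharpen Andresen's bound on the bias of a sieve profile estimator. Under a weaker condition on the Hessian, the bias is equivalent to a single expected score. If the least favourable direction arises from the nuisance through an almost banded operator, this score is governed by the part of the nuisance near the cut-off $m$. On average over $m$, the resulting bound improves on the usual product of two approximation errors by a factor of up to $m$. It does not require the least favourable direction to exist. In the single-index model with a smooth design and a polynomial sieve, the average bias is $O(m^{-2s})$ for a link of smoothness $s>1$. For every nonconstant square integrable link, the bias is $O(m^{-2}\log m)$ for most $m$. Both rates are sharp.
\end{abstract}

\noindent\emph{AMS Subject Classification:} Primary 62F10. Secondary 62G08, 62H12.

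\noindent\emph{Keywords:} sieve, profile estimator, bias, least favourable direction, single-index model.

\section{Introduction}

We study how far the target of a profile contrast estimator moves when the nuisance parameter is restricted to a sieve. Let $\HH$ be a real Hilbert space, and let $V_0\subset V_1\subset\cdots$ be finite dimensional subspaces with dense union $V$. The standard example is $l^2$ with its coordinate subspaces. We put $V_j=\{0\}$ for $j<0$ and write $P_j$ for the orthogonal projection onto $V_j$. For an expected contrast $\E\LL:\R^p\times\HH\to\R$ let
\[
\ups^*=(\theta^*,\eta^*)\in\argmax_{\R^p\times\HH}\E\LL,
\qquad
\ups_m^*=(\theta_m^*,\eta_m^*)\in\argmax_{\R^p\times V_m}\E\LL .
\]
All optimizers that we name are assumed to exist, but they need not be unique. The bias is $\theta_m^*-\theta^*$.

Set $F=\E\LL(\ups^*)-\E\LL\ge0$, and assume that the restriction of $F$ to each space $\R^p\times V_m$ is twice continuously differentiable. The gradient and the Hessian of $F$ in the directions of this space are $\nabla_mF$ and $\DF_m^2$. With $\Pi_\theta$ the projection onto $\R^p$, the profile information is
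\[
\Db_m^2(\ups)=\bigl(\Pi_\theta\DF_m^{-2}(\ups)\Pi_\theta^\top\bigr)^{-1}.
\]
The same formula defines $\Db^2$ from the full Hessian $\DF^2$, if it exists, and $\Db_0^2$ from any positive definite matrix $\DF_0^2$. Hessians written without an argument are taken at $\ups^*$.

The finite sample theory of Andresen and Spokoiny \cite{AS} describes the sieve profile estimator as an estimator of $\theta_m^*$. To pass to $\theta^*$ it needs two statements.
\begin{description}
\item[(bias)] $\|\Db_m(\theta_m^*-\theta^*)\|\le\widehat\alpha(m)$.
\item[(bias$'$)] Both $\|I-\Db_m^{-1}\Db^2\Db_m^{-1}\|$ and $\|I-\Db_m(\ups_m^*)^{-1}\Db_m^2\Db_m(\ups_m^*)^{-1}\|$ tend to zero.
\end{description}
Theorem 2.1 of Andresen \cite{A} derives them from conditions on the Hessian, recalled in Section~\ref{sec:cond}, with
\begin{equation}\label{eq:old}
\widehat\alpha(m)=\sqrt{\frac{1+\rho^2}{1-\rho^2}}\,\Bigl(\alpha(m)+\tau(m)+2\delta(2r^*)r^*\Bigr).
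\end{equation}
Here $\alpha(m)$ and $\tau(m)$ measure the coupling between the sieve and the omitted tail of $\eta^*$. The function $\delta$ is a modulus of continuity of the Hessian, $r^*$ is of order $\sqrt m$, and $\rho<1$ is an identifiability constant.

Duality gives sharper bounds. Let $\eps_m$ be the approximation error of $\eta^*$, and let $q$ be the least favourable direction for a component of $\theta$. For a fixed smooth contrast, that component of the bias is at most a constant times
\begin{equation}\label{eq:product}
\eps_m\dist(q,V_m)+\eps_m^2 .
\end{equation}
The product appears in Donald and Newey \cite{DN} and underlies the sieve theory of \cite{Shen,Chen,DiN,CLS}. In numerical analysis it comes from the Aubin--Nitsche argument. It is the best general bound known to us; see \cite{Gu} for its role in recent work.

Now suppose that $\theta$ enters through the argument of the nuisance function, as in the single-index model that motivates \cite{A}. Then $q$ involves the derivative of $\eta^*$. If $\eps_m\asymp m^{-s}$, the bound \eqref{eq:product} is in general no better than $m^{1-2s}$. For $s<1$, neither $q$ nor $\DF^2$ need exist.

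We first identify the bias up to factors $1\pm\delta$. This removes $\rho$ and the additive term $2\delta(2r^*)r^*$ from \eqref{eq:old}. The step is elementary and belongs to the perturbation theory developed by Spokoiny \cite{Sp}. Our main contribution is a bound that contains \eqref{eq:product} as a special case and, on average over $m$, recovers the lost derivative. Examples show that the averaging cannot be avoided. Like \cite{A}, we treat only the deterministic bias.

Several ideas are borrowed. Evaluating the least favourable direction at the fitted nuisance is familiar from Murphy and van der Vaart \cite{MV}. The cancellation we use is analogous to the commutator lemma of DiPerna and Lions \cite{DL} and to the locality of energy flux in \cite{CCFS}. B{\l}asiok et al.\ \cite{BG} telescope optimal losses over model sizes in a different problem. For rotation invariant designs, orthogonal polynomials decouple the single-index problem exactly; see \cite{Pe,DH}. We need no such invariance of the design.

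\section{Main result}

Everything is expressed through the best sieve nuisance at the true target. Put
\[
\eta_m^\circ\in\argmin_{V_m}F(\theta^*,\cdot),\qquad
\eps_m^2=2F(\theta^*,\eta_m^\circ),\qquad
\xi_m=\nabla_\theta F(\theta^*,\eta_m^\circ).
\]
Two regularity conditions are stated in Section~\ref{sec:cond}. Condition $(\LL_0)$ says that the sieve Hessian is within relative error $\delta<1$ of a matrix $\DF_0^2$ on the segment from a pivot $\ups^\circ$ to $\ups_m^*$. Condition $(\cH)$ says that $F(\theta^*,\cdot)$ has curvature between $b_0$ and $1$ on a ball $\mathcal B$ around $\eta^*$, which contains $\eta_j^\circ$ well inside for $j\ge m_0$. The structural condition is the following.

\begin{description}
\item[$(\cA)$] There are constants $\tau_0,K\ge0$ and $t,\nu>0$, a nonincreasing sequence $\gamma(m)$, and a seminorm $|\cdot|_+$ on $V$ with $|u|_+\le j^\nu\|u\|$ on $V_j$, such that the following holds. For each unit vector $w\in\R^p$ there are $q_0\in\HH$ and a linear map $\cA:V\to\HH$ with
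\begin{align}
\bigl|w^\top\nabla_\theta F(\theta^*,\eta)-\langle\nabla_\eta F(\theta^*,\eta),q_0+\cA\eta\rangle\bigr|&\le2\tau_0F(\theta^*,\eta),&&\eta\in V\cap\mathcal B,\label{eq:A1}\\
\dist(\cA u,V_{j+k})&\le K(k+1)^{-t}|u|_+,&&u\in V_j,\ j,k\ge0,\label{eq:A2}
\end{align}
and $\dist(q_0,V_m)\le\gamma(m)$ for all $m$.
\end{description}

The operator $\cA$ may be unbounded, and it is never applied to $\eta^*$. Let $\dy=\{1,2,4,8,\dots\}$ and
\[
W_m(k)=\min_{z\in V_{m-k}}|\eta_m^\circ-z|_+,\qquad
\Lambda_M=\sum_{k\in\dy,\ k\le M/2}k^{1-t},\qquad
N_M=\max_{M\le m<2M}|\eta_m^\circ|_+ .
\]
The factor $\Lambda_M$ is bounded if $t>1$, and is at most $\log_2M$ if $t=1$.

\begin{theorem}\label{th:main}
\textup{(i)} Let $(\LL_0)$ hold with a pivot $\ups^\circ=(\theta^*,\eta^\circ)$, $\eta^\circ\in V_m$. Then
\begin{equation}\label{eq:pivot}
\|\Db_0(\theta_m^*-\theta^*)\|\le\frac{\|\DF_0^{-1}\nabla_mF(\ups^\circ)\|}{1-\delta},
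\qquad
\|I-\Db_m(\ups_m^*)^{-1}\Db_0^2\Db_m(\ups_m^*)^{-1}\|\le\frac{\delta}{1-\delta}.
\end{equation}
If $\eta^\circ=\eta_m^\circ$, then
\begin{equation}\label{eq:two}
\frac{\|\Db_0^{-1}\xi_m\|}{1+\delta}\le\|\Db_0(\theta_m^*-\theta^*)\|\le\frac{\|\Db_0^{-1}\xi_m\|}{1-\delta}.
\end{equation}

\textup{(ii)} Let $(\cH)$ and $(\cA)$ hold. Then for every $m\ge m_0$
\begin{equation}\label{eq:flux}
\|\xi_m\|\le\tau_0\eps_m^2+\gamma(m)\eps_m+3\cdot2^tK\sum_{k\in\dy}k^{-t}\bigl(\eps_m^2-\eps_{m+k}^2\bigr)^{1/2}W_m(k).
\end{equation}

\textup{(iii)} Under the conditions of \textup{(ii)}, for every $M\ge2m_0$,
\begin{equation}\label{eq:mean}
\frac1M\sum_{m=M}^{2M-1}\|\xi_m\|\le
\Bigl(\tau_0+\frac{CK}{\sqrt{b_0}}\,M^{\nu-1}\Lambda_M\Bigr)\eps_{\lceil M/2\rceil}^2
+\bigl(\gamma(M)+CKM^{-t}N_M\bigr)\eps_M ,
\end{equation}
where $C$ depends only on $t$ and $\nu$. Each single $\|\xi_m\|$ with $M\le m<2M$ obeys the same bound with $M^\nu$ in place of $M^{\nu-1}\Lambda_M$.
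\end{theorem}

The constants in \eqref{eq:two} are attained by quadratic contrasts with sieve Hessian $(1\pm\delta)\DF_0^2$. Part (i) alone strengthens the theorem of \cite{A}.

\begin{corollary}\label{cor:old}
Assume the conditions of \cite[Theorem 2.1]{A}, and let $\delta=\delta(2r^*)<1$. Then \textup{\textbf{(bias)}} holds with
\[
\widehat\alpha(m)=\min\Bigl\{\frac{\alpha(m)+\tau(m)}{1-\delta},\,2r^*\Bigr\},
\]
and \eqref{eq:two} holds with $\Db_0=\Db_m$. The two norms in \textup{\textbf{(bias$'$)}} are at most $\beta(m)^2$ and $\delta/(1-\delta)$.
\end{corollary}

The bracket in \eqref{eq:old} is a convex combination of the two entries of this minimum, so the new bound is never larger. It tends to zero as soon as $\delta$ stays away from $1$, whereas \eqref{eq:old} needs $\delta\sqrt m\to0$. For $\delta\ge1$, \eqref{eq:old} is no better than the a priori bound $2r^*$.

For an operator of order one, the theorem gives the following rates.

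\begin{corollary}\label{cor:rate}
Fix a contrast that satisfies $(\cH)$ and $(\cA)$ with $\nu=1$, $t\ge1$ and $\gamma(m)=O(m^{-t})$. For all large $m$, let $(\LL_0)$ hold with $\eta^\circ=\eta_m^\circ$, $\delta\le1/2$ and $\|\Db_0^{-1}\|=O(1)$. If $\eps_m=O(m^{-s})$ with $s>1$, then
\begin{equation}\label{eq:rates}
\frac1M\sum_{m=M}^{2M-1}\|\theta_m^*-\theta^*\|=O\bigl(M^{-s-\min(s,t)}\bigr),
\qquad
\|\theta_m^*-\theta^*\|=O\bigl(m^{-s-\min(s-1,t)}\bigr).
\end{equation}
\end{corollary}

The second rate in \eqref{eq:rates} is of the product type \eqref{eq:product}. The first is smaller whenever $t>s-1$, and smaller by a full factor $M$ when $t\ge s$.

\begin{remark}
For smooth contrasts, $(\cA)$ always holds with $\cA=0$. Suppose that $(\cH)$ holds and that $F$ has bounded third derivatives on $\{\theta^*\}\times\mathcal B$. Take for $q_0$ the least favourable direction $q=(\nabla_{\eta\eta}F)^{-1}\nabla_{\eta\theta}F\,w$ at $\ups^*$. The difference in \eqref{eq:A1} then vanishes at $\eta^*$ together with its derivative. It is therefore $O(\|\eta-\eta^*\|^2)=O(F(\theta^*,\eta))$. With $K=0$, \eqref{eq:flux} becomes \eqref{eq:product}.
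\end{remark}

\begin{remark}
The gain comes from moving the rough part of $q$ into $\cA$. In the setting of the previous remark, let $F(\theta^*,\eta)=\|\eta-\eta^*\|^2/2$ and $q=q_0+\cA\eta^*$. Suppose that $|\langle u,\cA u\rangle|\le c\|u\|^2$ on $V+\R\eta^*$. Replacing $q$ by $q_0+\cA\eta$ changes the difference in \eqref{eq:A1} by $\langle u,\cA u\rangle$ with $u=\eta-\eta^*$, so $\tau_0$ grows by at most $c$. The typical example is $\cA u=\mu u'$ with a smooth periodic $\mu$ and a trigonometric sieve. There \eqref{eq:A2} follows by approximating $\mu$ with a trigonometric polynomial of degree $k$.
\end{remark}

\section{Application to single-index model}\label{sec:si}

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where
\[
Y=f(X^\top\theta^*)+U,\qquad \E[U\mid X]=0,\quad \E U^2<\infty .
\]
Here $\theta^*$ is a unit vector and $X$ takes values in the closed unit ball $B\subset\R^p$, $p\ge2$. Put $T=X^\top\theta^*$, and let $\HH$ be the $L^2$ space of the law of $T$. The sieve $V_m$ consists of the polynomials of degree at most $m$, and $\cP_m$ is the corresponding space in $p$ variables. The contrast is $\LL(\theta,g)=-\frac12\sum_i(Y_i-g(X_i^\top\theta))^2$. Dividing it by $n$ does not affect the bias, so we take
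\[
F(\theta,g)=\tfrac12\E\bigl(g(X^\top\theta)-f(T)\bigr)^2,\qquad \|\theta\|=1 .
\]
The pairs $(\theta,g)$ and $(-\theta,g(-\,\cdot))$ give the same fit. We choose the sign so that $\theta_m^{*\top}\theta^*\ge0$. Two assumptions are needed.

\begin{description}
\item[$(\mathbf{Cond}_X)$] The law of $X$ has a density $d$ with respect to the uniform law on $B$, and $\inf_Bd>0$. For some $t\ge1$,
\[
\min_{G\in\cP_k}\sup_B|d-G|=O(k^{-t}).
\]
\item[$(\mathbf{Cond}_f)$] The link $f$ belongs to $\HH$ and is not constant.
\end{description}

By Jackson's theorem, a positive Lipschitz density on $B$ satisfies $(\mathbf{Cond}_X)$ with $t=1$, and a positive density of class $C^t$ satisfies it with that $t$. In this model $\eps_m=\dist(f,V_m)$, which is $O(m^{-s})$ for $f$ in the Sobolev space $H^s(-1,1)$.

\begin{theorem}\label{th:si}
Assume $(\mathbf{Cond}_X)$ and $(\mathbf{Cond}_f)$.

\textup{(a)} If $\eps_m=O(m^{-s})$ with $s>1$, then both bounds in \eqref{eq:rates} hold.

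\textup{(b)} If $t>2$, there is a constant $C=C(p,t,d,f)$ with the following property. For every $\chi\in(0,1)$ and all sufficiently large $M$, all but at most $\chi M$ of the integers $m\in[M,2M)$ satisfy
\[
\|\theta_m^*-\theta^*\|\le\frac C\chi\,\frac{\log M}{M^2}.
\]
\end{theorem}

Part (b) assumes no smoothness of the link. For comparison, \cite{A,A2} treat a Lipschitz density and $s>2$, and their leading bias term is $m^{-s-1/2}$. For such a density, bounded away from zero as in \cite{A2}, part (a) gives $m^{-s-1}$. This holds for every $m$ if $s\ge2$, and on average if $s>1$. Those papers use wavelets. We use polynomials because rotations preserve their degree, and we do not claim the theorem for wavelets.

At the usual dimension $m\asymp n^{1/(2s+1)}$, the rate $m^{1-2s}$ is $o(n^{-1/2})$ only for $s>3/2$. By Theorem~\ref{th:si}, the bias is $o(n^{-1/2})$ for most such $m$ whenever $s>1$. If $t>2$, this extends to every $s>0$.

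Let $e_0,e_1,\dots$ be the orthonormal polynomials of $\HH$, and write
\[
f=\sum_jc_je_j,\qquad f_m=P_mf,\qquad I_m^2=\sum_{j\le m}j^2c_j^2 .
\]

\begin{proposition}\label{pr:sharp}
Let $\theta^*$ be the first coordinate vector. In \textup{(a)--(c)} let $d(x)=1+x_2/2$.

\textup{(a)} There is a constant $\delta_0>0$ such that, if $I_m>0$ and $m|c_{m+1}|\le\delta_0I_m$, then
\begin{equation}\label{eq:exact}
\|\theta_m^*-\theta^*\|\asymp\frac{m\,|c_mc_{m+1}|}{I_m^2}.
\end{equation}

\textup{(b)} For each $s>1$ there is a link with $\eps_m\asymp m^{-s}$ whose bias is of order $m^{-2s}$ for all large $m$, while \eqref{eq:product} is of order $m^{1-2s}$.

\textup{(c)} For each $s\in(0,1)$ there is a link with $\eps_m=O(m^{-s})$ whose bias is of order $M^{-2}\log M$ throughout $[M,2M)$, for infinitely many $M$.

\textup{(d)} For all $s>1$ and $t\ge1$, each of the two rates in Theorem~\ref{th:si}\textup{(a)} is attained along a subsequence by some fixed admissible pair $(d,f)$.
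\end{proposition}

\appendix
\section{Appendix}

\subsection{The conditions}\label{sec:cond}

\begin{description}
\item[$(\LL_0)$] For the given $m$ there are a pivot $\ups^\circ=(\theta^*,\eta^\circ)$ with $\eta^\circ\in V_m$, a symmetric positive definite matrix $\DF_0$ and a number $\delta<1$ such that
\[
\|\DF_0^{-1}\DF_m^2(\ups)\DF_0^{-1}-I\|\le\delta
\]
for all $\ups$ on the segment from $\ups^\circ$ to $\ups_m^*$.

\item[$(\cH)$] There are $b_0\in(0,1]$, $R\in(0,\infty]$ and an integer $m_0\ge1$ with the following properties. The function $F(\theta^*,\cdot)$ is differentiable on $\mathcal B=\{\|\eta-\eta^*\|<R\}$. For $\eta,\eta+u\in\mathcal B$,
\[
\frac{b_0}2\|u\|^2\le F(\theta^*,\eta+u)-F(\theta^*,\eta)-\langle\nabla_\eta F(\theta^*,\eta),u\rangle\le\frac12\|u\|^2 .
\]
Finally, $\|\eta_j^\circ-\eta^*\|<R/2$ for $j\ge m_0$.
\end{description}
The upper constant in $(\cH)$ only fixes the scale of the norm.

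For Corollary~\ref{cor:old} we recall the conditions of \cite{A}. There $\HH=l^2$ and $V_m$ is spanned by the first $m$ coordinates. Write $\ups^*=\bar\ups+\varkappa^*$, where $\bar\ups$ is the truncation and $\varkappa^*$ the tail. The full Hessian has diagonal blocks $\DF_m^2$, $\cH_m^2$ and off-diagonal block $A_m$. With a constant $C_\varkappa$, which we take to be at least $1$, and with null sequences $\alpha,\beta,\tau$, it is assumed that
\[
\|\cH_m\varkappa^*\|^2\le C_\varkappa m,\qquad
\|\DF_m^{-1}A_m\varkappa^*\|\le\alpha(m),\qquad
\|\cH_m^{-1}A_m^\top\DF_m^{-1}\|\le\beta(m),
\]
and that, on the segment from $\bar\ups$ to $\ups^*$,
\[
\|\DF_m^{-1}(A_m(\ups)-A_m)\varkappa^*\|\le\tau(m),\qquad
|\varkappa^{*\top}(\cH_m^2(\ups)-\cH_m^2)\varkappa^*|\le C_\varkappa^2m .
\]
With $r^{*2}=4C_\varkappa^2m/b$, the growth bound $F(\ups)\ge b\|\DF(\ups-\ups^*)\|^2$ holds whenever $\|\DF(\ups-\ups^*)\|>r^*$. The inequality in $(\LL_0)$ holds with $\DF_0=\DF_m$ and $\delta=\delta(2r^*)$ on the whole sieve ball $\|\DF_m(\ups-\ups_m^*)\|\le2r^*$. The identifiability condition of \cite{A}, which defines $\rho$, is not used here.

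\subsection{Proof of Theorem \ref{th:main}}

We use the variational formula for a Schur complement,
\begin{equation}\label{eq:schur}
\|\Db_0w\|^2=\min_{u\in V_m}\|\DF_0(w,u)\|^2 .
\end{equation}

\begin{lemma}
Part \textup{(i)} of Theorem~\ref{th:main} holds.
\end{lemma}

\begin{proof}
Let $S$ be the mean of $\DF_0^{-1}\DF_m^2(\ups)\DF_0^{-1}$ over the segment in $(\LL_0)$. It is symmetric with spectrum in $[1-\delta,1+\delta]$. Since $\nabla_mF(\ups_m^*)=0$,
\[
\DF_0(\ups_m^*-\ups^\circ)=-S^{-1}\DF_0^{-1}\nabla_mF(\ups^\circ).
\]
The matrix $Q=\Db_0\Pi_\theta\DF_0^{-1}$ satisfies $QQ^\top=I$ and maps the left side to $\Db_0(\theta_m^*-\theta^*)$. This gives the first bound in \eqref{eq:pivot}.

If $\eta^\circ=\eta_m^\circ$, then $\nabla_mF(\ups^\circ)=\Pi_\theta^\top\xi_m$. Hence
\[
\Db_0(\theta_m^*-\theta^*)=-QS^{-1}Q^\top\,\Db_0^{-1}\xi_m .
\]
The symmetric matrix $QS^{-1}Q^\top$ has spectrum in $[(1+\delta)^{-1},(1-\delta)^{-1}]$, which proves \eqref{eq:two}.

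Finally, $(\LL_0)$ at $\ups_m^*$ and \eqref{eq:schur} give $(1-\delta)\Db_0^2\le\Db_m^2(\ups_m^*)\le(1+\delta)\Db_0^2$. The second bound in \eqref{eq:pivot} follows.
\end{proof}

\begin{lemma}\label{le:incr}
Assume $(\cH)$, let $m\ge m_0$, and put $x=\nabla_\eta F(\theta^*,\eta_m^\circ)$. Then $x\perp V_m$ and $\|x\|\le\eps_m$. Moreover,
\[
\|P_{m+k}x\|^2\le\eps_m^2-\eps_{m+k}^2\quad(k\ge0),\qquad
b_0\|\eta_m^\circ-\eta_j^\circ\|^2\le\eps_j^2-\eps_m^2\quad(m_0\le j\le m).
\]
\end{lemma}

\begin{proof}
The orthogonality is the first order condition for $\eta_m^\circ$. The gradient vanishes at $\eta^*$, so the upper bound in $(\cH)$ gives $\eps_m\le\|\eta_m^\circ-\eta^*\|<R/2$. Thus $\eta_m^\circ+u\in\mathcal B$ whenever $\|u\|\le\eps_m$, and for such $u$
\begin{equation}\label{eq:step}
0\le2F(\theta^*,\eta_m^\circ+u)\le\eps_m^2+2\langle x,u\rangle+\|u\|^2 .
\end{equation}
If $x\ne0$, then $\eta_m^\circ$ is not a global minimizer, so $\eps_m>0$. The choice $u=-\eps_mx/\|x\|$ then gives $\|x\|\le\eps_m$.

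Next take $u=-P_{m+k}x$. The middle term of \eqref{eq:step} is at least $\eps_{m+k}^2$, and the right side equals $\eps_m^2-\|P_{m+k}x\|^2$.

The last claim is the lower bound in $(\cH)$ at $\eta_m^\circ$ with $u=\eta_j^\circ-\eta_m^\circ$, which is orthogonal to $x$.
\end{proof}

\begin{lemma}
Part \textup{(ii)} of Theorem~\ref{th:main} holds.
\end{lemma}

\begin{proof}
Fix a unit vector $w$, and let $x$ be as in Lemma~\ref{le:incr}. By that lemma and \eqref{eq:A1},
\[
|w^\top\xi_m|\le\tau_0\eps_m^2+\gamma(m)\eps_m+|\langle x,\cA\eta_m^\circ\rangle| .
\]
We expand the last term outwards from the cut-off. For $k\in\dy$ let $z_k\in V_{m-k}$ attain $W_m(k)$, and put
\[
x_k=P_{m+k}x,\qquad y_k=\eta_m^\circ-z_k .
\]
Then $x_k\perp V_m$, $y_k\in V_m$ and $|y_k|_+=W_m(k)$. Both $\|x_k\|$ and $W_m(k)$ are nondecreasing in $k$. Since $x_k\to x$ and $y_k=\eta_m^\circ$ for $k>m$,
\[
\langle x,\cA\eta_m^\circ\rangle=\langle x_1,\cA y_1\rangle+
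\sum_{k\in\dy,\ k\ge2}\Bigl\{\langle x_k-x_{k/2},\cA y_k\rangle+\langle x_{k/2},\cA(y_k-y_{k/2})\rangle\Bigr\}.
\]
By \eqref{eq:A2}, the first term is at most $K\|x_1\|W_m(1)$ in absolute value.

The vector $x_k-x_{k/2}$ is orthogonal to $V_{m+k/2}$ and has norm at most $\|x_k\|$. So \eqref{eq:A2} with $j=m$ gives
\[
|\langle x_k-x_{k/2},\cA y_k\rangle|\le K(k/2)^{-t}\|x_k\|W_m(k).
\]
The vector $y_k-y_{k/2}=z_{k/2}-z_k$ lies in $V_{m-k/2}$ and has seminorm at most $2W_m(k)$. It vanishes if $k/2>m$. Otherwise \eqref{eq:A2} with $j=m-k/2$ gives
\[
|\langle x_{k/2},\cA(y_k-y_{k/2})\rangle|\le2K(k/2)^{-t}\|x_k\|W_m(k).
\]
Add these bounds, use $\|x_k\|^2\le\eps_m^2-\eps_{m+k}^2$, and maximize over $w$.
\end{proof}

\begin{lemma}
Part \textup{(iii)} of Theorem~\ref{th:main} holds.
\end{lemma}

\begin{proof}
Let $M\le m<2M$, and split the sum in \eqref{eq:flux} at $k=M/2$. Since $W_m(k)\le N_M$, the terms with $k>M/2$ contribute at most $CKM^{-t}N_M\eps_M$.

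For $k\le M/2$ we have $m-k\ge m_0$. Lemma~\ref{le:incr} gives
\[
W_m(k)\le m^\nu\|\eta_m^\circ-\eta_{m-k}^\circ\|\le(2M)^\nu b_0^{-1/2}(\eps_{m-k}^2-\eps_m^2)^{1/2}.
\]
By the inequality of arithmetic and geometric means,
\begin{equation}\label{eq:near}
(\eps_m^2-\eps_{m+k}^2)^{1/2}W_m(k)\le\frac{(2M)^\nu}{2\sqrt{b_0}}\,(\eps_{m-k}^2-\eps_{m+k}^2).
\end{equation}
The last bracket is at most $\eps_{\lceil M/2\rceil}^2$, and $\sum_{k\in\dy}k^{-t}<\infty$. This proves the bound for a single $m$.

Summed over $m$, the bracket telescopes:
\[
\sum_{m=M}^{2M-1}(\eps_{m-k}^2-\eps_{m+k}^2)\le\sum_{j=M-k}^{M+k-1}\eps_j^2\le2k\,\eps_{\lceil M/2\rceil}^2 .
\]
Insert this into \eqref{eq:near}, multiply by $k^{-t}/M$, and sum over $k$. The result is \eqref{eq:mean}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:old}]
Taylor's formula on the segment from $\ups^*$ to $\bar\ups$ gives $F(\bar\ups)\le C_\varkappa^2m$ and
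\[
\|\DF_m^{-1}\nabla_mF(\bar\ups)\|=\Bigl\|\int_0^1\DF_m^{-1}A_m(\ups^*-\lambda\varkappa^*)\varkappa^*\,d\lambda\Bigr\|\le\alpha(m)+\tau(m).
\]
At each of the points $\bar\ups$, $(\theta^*,\eta_m^\circ)$ and $\ups_m^*$ we have $F\le C_\varkappa^2m$. By the growth bound they lie within $\DF$-distance $r^*$ of $\ups^*$, hence within $\DF_m$-distance $2r^*$ of each other. Together with \eqref{eq:schur}, this gives the bound $2r^*$. It also shows that $(\LL_0)$ holds with $\DF_0=\DF_m$ for both pivots $\bar\ups$ and $(\theta^*,\eta_m^\circ)$. Theorem~\ref{th:main}(i) now yields all claims except the bound $\beta(m)^2$.

For a sieve vector $v$ and a tail vector $\varkappa$,
\[
\|\DF(v+\varkappa)\|^2\ge\|\DF_mv\|^2-2\beta(m)\|\DF_mv\|\|\cH_m\varkappa\|+\|\cH_m\varkappa\|^2\ge(1-\beta(m)^2)\|\DF_mv\|^2 .
\]
By \eqref{eq:schur} and its analogue for $\Db$, it follows that $(1-\beta(m)^2)\Db_m^2\le\Db^2\le\Db_m^2$.
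\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
For $m_0\le j\le j'\le2j$, Lemma~\ref{le:incr} gives $|\eta_{j'}^\circ-\eta_j^\circ|_+\le2jb_0^{-1/2}\eps_j=O(j^{1-s})$. Summing along $m_0,2m_0,4m_0,\dots$ shows that $N_M$ is bounded. By \eqref{eq:two}, $\|\theta_m^*-\theta^*\|=O(\|\xi_m\|)$.

Theorem~\ref{th:main}(iii) therefore gives $O(\Lambda_MM^{-2s}+M^{-s-t})$ for the average, and $O(m^{1-2s}+m^{-s-t})$ for a single $m$. The factor $\Lambda_M$ is unbounded only for $t=1$, and in that case $M^{-2s}\log M=O(M^{-s-1})$.
\end{proof}

\subsection{Proof of Theorem \ref{th:si}}

We write $\E_0$ and $\|\cdot\|_0$ for the expectation and the $L^2$ norm under the uniform law on $B$. The $L^2$ norm under the law of $X$ is $\|\cdot\|$. The two norms are equivalent. A function $g$ of one variable is identified with $g(T)$. In the three lemmas below, constants depend only on $p$, $t$ and $d$.

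Under the uniform law, $X=T\theta^*+\sqrt{1-T^2}\,Z$, where $Z$ is independent of $T$ and uniform on the unit ball of $\theta^{*\perp}$. By the symmetry of $Z$, the operator $\E_0[\,\cdot\mid T]$ maps $\cP_j$ into $V_j$. For a unit vector $w\perp\theta^*$ we have $\E_0[(w^\top X)^2\mid T]=(1-T^2)/(p+1)$.

Under the same law, $T$ has a density proportional to $(1-x^2)^{(p-1)/2}$. Its orthonormal polynomials $\tilde e_j$ are the normalized Gegenbauer polynomials of index $p/2$. They satisfy the classical relations \cite[Section 4.7]{Sz}
\begin{gather}
\E_0[(1-T^2)\tilde e_i'\tilde e_j']=j(j+p)1_{\{i=j\}},\qquad
T\tilde e_j=h_{j+1}\tilde e_{j+1}+h_j\tilde e_{j-1},\label{eq:geg1}\\
(1-T^2)\tilde e_j'=(j+p)h_j\tilde e_{j-1}-jh_{j+1}\tilde e_{j+1},\qquad
4h_j^2=1-\frac{p(p-2)}{(2j+p)(2j+p-2)}\quad(j\ge1),\label{eq:geg2}
\end{gather}
where $h_0=0$ and $h_j>0$ for $j\ge1$.

For $a\perp\theta^*$ put $\Omega_a=a\theta^{*\top}-\theta^*a^\top$ and $\theta(a)=\exp(\Omega_a)\theta^*$. We use $a\in\theta^{*\perp}\cong\R^{p-1}$ as the target parameter in Theorem~\ref{th:main}; its true value is $0$. Then $\theta_m^*=\theta(a_m)$ with $|a_m|\le\pi/2$, and $\|\theta_m^*-\theta^*\|\asymp|a_m|$.

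The operator $R_aG(x)=-\nabla G(x)^\top\Omega_ax$ maps $\cP_m$ into itself and is linear in $a$. It satisfies $\exp(R_a)G=G(\exp(-\Omega_a)\,\cdot)$. In particular, for $g\in V_m$,
\[
\exp(R_a)g=g(X^\top\theta(a)),\qquad R_ag=g'(T)\,a^\top X,\qquad \|R_ag\|_0=|a|J(g),
\]
where $J(g)^2=\E_0[(1-T^2)g'(T)^2]/(p+1)$. For $g=\sum_jg_je_j\in V$ we define $|g|_+^2=\sum_jj^2g_j^2$. Thus $|g|_+\le j\|g\|$ on $V_j$, and $|f_m|_+=I_m$.

\begin{lemma}\label{le:rot}
Let $m\ge1$, $G\in\cP_m$ and $g,g_0\in V_m$. Then:

\textup{(a)} $\|R_aG\|_0\le m|a|\|G\|_0$ and $\|\exp(R_a)G-G\|_0\le\|R_aG\|_0$;

\textup{(b)} $J(g)\asymp|g|_+$;

\textup{(c)} if $|a|\le\pi/2$, then $\|\exp(R_a)g-g_0\|_0\ge\pi^{-1}\min(|a|,1/m)J(g_0)$.
\end{lemma}

\begin{proof}
(a) Let $|a|=1$. The operators $\exp(\phi R_a)$ are isometries for $\|\cdot\|_0$, and $\phi\mapsto\exp(\phi R_a)G$ is a trigonometric polynomial of degree at most $m$. So $R_a$ is skew-symmetric on $\cP_m$, with eigenvalues among the numbers $il$, $l\in\mathbb Z$, $|l|\le m$. Both bounds follow by diagonalization and scaling in $a$. Since $|e^{iy}-1|\ge2|y|/\pi$ for $|y|\le\pi$, we also obtain
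\begin{equation}\label{eq:lowrot}
\|\exp(R_a)G-G\|_0\ge\frac2\pi\|R_aG\|_0\qquad\text{if }m|a|\le\pi .
\end{equation}

(b) Let $\tilde g_j$ be the coefficients of $g$ in the basis $\tilde e_j$. By \eqref{eq:geg1},
\[
J(g)^2\asymp\sum_jj^2\tilde g_j^2=\sum_{k\ge0}(2k+1)\min_{z\in V_k}\|g-z\|_0^2 .
\]
The last sum with $\|\cdot\|$ in place of $\|\cdot\|_0$ equals $|g|_+^2$.

(c) Let $\tilde X$ be uniform on the unit sphere of $\R^{p+2}$. Its first $p$ coordinates are uniform on $B$, so we may compute the norms with $\tilde X$. The rotations of $\R^{p+2}$ that fix $\theta(a)$ move $\theta^*$ through every angle in $[0,2|a|]$. Choose one that takes $\theta^*$ to a point $\theta'$ at angle $\phi=\min(|a|,1/m)$ from $\theta^*$.

By invariance, $g(\tilde X^\top\theta(a))$ has the same $L^2$ distance from $g_0(\tilde X^\top\theta^*)$ as from $g_0(\tilde X^\top\theta')$. This distance is therefore at least half the distance between the last two functions. The latter depends only on the angle $\phi$, so it equals $\|\exp(R_{a'})g_0-g_0\|_0$ with $|a'|=\phi$. Now apply \eqref{eq:lowrot}.
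\end{proof}

The sieve fit depends on the residual $f-f_m$ only through its projection onto $\cP_m$. The norm of this projection is
\[
\zeta_m=\sup\bigl\{\E[(f-f_m)G]:\ G\in\cP_m,\ \|G\|\le1\bigr\}\le\eps_m .
\]

\begin{lemma}\label{le:band}
Conditions $(\cH)$ and $(\cA)$ hold with $b_0=m_0=\nu=1$, $R=\infty$, $\tau_0=0$ and $\gamma\equiv0$, and with the exponent $t$ of $(\mathbf{Cond}_X)$. Moreover,
\begin{equation}\label{eq:zeta}
\zeta_m\le C\sum_{k\in\dy}k^{-t}(\eps_m^2-\eps_{m+k}^2)^{1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $d_k\in\cP_k$ be a best uniform approximation of $d$, and put $\bar d=\E_0[d\mid T]$. Then $\bar d$ is bounded away from zero. It is uniformly within $C(k+1)^{-t}$ of $\bar d_k=\E_0[d_k\mid T]\in V_k$.

The function $1/\bar d$ can be approximated at the same rate. Let $v_k\in V_k$ be its best uniform approximation, with error $E_k$. Then $E_k\downarrow0$ by continuity. We have
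\[
1/\bar d-v_k(2-\bar d_kv_k)=\bar d\,(1/\bar d-v_k)^2+(\bar d_k-\bar d)v_k^2 ,
\]
so $E_{3k}\le C(E_k^2+k^{-t})$. For large $k$ this implies $(3k)^tE_{3k}\le\frac12k^tE_k+C$. Iteration and monotonicity give $E_k\le C(k+1)^{-t}$.

For $G\in\cP_j$ we have $\E[G\mid T]=\E_0[Gd\mid T]/\bar d$. Compare this with $v_l\,\E_0[Gd_l\mid T]\in V_{j+2l}$, where $l=\lfloor k/2\rfloor$. Conditional expectation is a contraction in $L^2$, so
\begin{equation}\label{eq:local}
\dist(\E[G\mid T],V_{j+k})\le C(k+1)^{-t}\|G\|,\qquad G\in\cP_j,\ k\ge0 .
\end{equation}

At the true target $F=\|g-f\|^2/2$. This gives $(\cH)$ and $\eta_m^\circ=f_m$. For a unit vector $w\perp\theta^*$ and $g\in V$, the derivative of $F$ at $a=0$ in the direction $w$ is
\begin{equation}\label{eq:Asi}
\E[(g-f)R_wg]=\langle g-f,\cA g\rangle,\qquad
\cA g=\E[R_wg\mid T]=g'(T)\,\E[w^\top X\mid T].
\end{equation}
Thus \eqref{eq:A1} holds with $q_0=0$ and $\tau_0=0$. Inequality \eqref{eq:A2} follows from \eqref{eq:local} with $G=R_wu$, together with Lemma~\ref{le:rot}(b).

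Finally, write $f-f_m=\sum_{k\in\dy}(f_{m+k}-f_{m+\lfloor k/2\rfloor})$. The term with index $k$ is orthogonal to $V_{m+\lfloor k/2\rfloor}$, and its squared norm is at most $\eps_m^2-\eps_{m+k}^2$. Pairing with $\E[G\mid T]$ and using \eqref{eq:local} proves \eqref{eq:zeta}.
\end{proof}

\begin{lemma}\label{le:L0}
There is a constant $\delta_0>0$ with the following property. If $I_m>0$ and $m\zeta_m\le\delta_0I_m$, then $(\LL_0)$ holds with $\eta^\circ=f_m$, $\delta\le1/2$, and a matrix $\DF_0$ for which all eigenvalues of $\Db_0$ are of order $I_m$. Consequently
\begin{equation}\label{eq:equiv}
\|\theta_m^*-\theta^*\|\asymp\|\xi_m\|/I_m^2 .
\end{equation}
\end{lemma}

\begin{proof}
Put $J=J(f_m)\asymp I_m$. For $v=(a,u)\in\theta^{*\perp}\times V_m$ define
\[
\cM(v)=\exp(R_a)(f_m+u)\in\cP_m,\qquad |v|_*^2=J^2|a|^2+\|u\|_0^2 .
\]
In these coordinates the pivot is $0$ and $F=\|\cM(v)-f\|^2/2$. The two terms of $\cM'(0)v=R_af_m+u$ are orthogonal under the uniform law, so $\|\cM'(0)v\|_0=|v|_*$. Define $\DF_0$ by $\|\DF_0v\|=\|\cM'(0)v\|$. Then $\|\DF_0v\|\asymp|v|_*$, and \eqref{eq:schur} gives $\|\Db_0a\|\asymp J|a|$.

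\emph{Localization.} Let $v^*=(a_m,u_m)$ be the coordinates of $\ups_m^*$, and put $G=\cM(v^*)-f_m\in\cP_m$. Minimality gives $\|G\|^2\le2\E[(f-f_m)G]$, so $\|G\|\le2\zeta_m$. By Lemma~\ref{le:rot}(c),
\[
J\min(|a_m|,1/m)\le C\zeta_m .
\]
If $\delta_0$ is small, the minimum cannot be $1/m$, and hence $J|a_m|\le C\zeta_m$. By Lemma~\ref{le:rot}(a),
\[
\|u_m\|_0=\|\exp(R_{a_m})u_m\|_0\le\|G\|_0+J|a_m| .
\]
Therefore $|v^*|_*\le C\zeta_m\le J/m$, again for small $\delta_0$.

\emph{The Hessian.} Let $|v|_*\le J/m$. Then $m|a|\le1$ and $J(f_m+u)\le J+m\|u\|_0\le2J$. Differentiate the exponential series twice in a direction $v'=(a',u')$. In the terms acting on $f_m+u$, bound the rightmost operator by $\|R_b(f_m+u)\|_0\le2J|b|$, where $b$ is $a$ or $a'$. Bound every other operator by Lemma~\ref{le:rot}(a). This gives
\[
\|\cM''(v)[v',v']\|_0\le e^{m|a|}\bigl(2Jm|a'|^2+2m|a'|\|u'\|_0\bigr)\le C\frac mJ|v'|_*^2 .
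\]
By polarization and integration from $0$ to $v$,
\[
\|(\cM'(v)-\cM'(0))v'\|\le C\frac mJ|v|_*|v'|_*,\qquad \|\cM(v)-f_m\|\le C|v|_* .
\]
The second derivative of $F$ at $v$ in the direction $v'$ is
\[
\|\cM'(v)v'\|^2+\E\bigl[(\cM(v)-f)\,\cM''(v)[v',v']\bigr].
\]
Since $\cM''(v)[v',v']\in\cP_m$, the second term is at most $(\|\cM(v)-f_m\|+\zeta_m)\|\cM''(v)[v',v']\|$ in absolute value. Hence, on the segment from $0$ to $v^*$, the second derivative differs from $\|\DF_0v'\|^2$ by at most $C(m\zeta_m/J)\|\DF_0v'\|^2$. For small $\delta_0$ this is $(\LL_0)$ with $\delta\le1/2$. Now \eqref{eq:equiv} follows from \eqref{eq:two}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:si}]
Constants may now depend on $f$ as well. The sequence $I_m$ is nondecreasing. Since $f$ is not constant, $I_m\ge c>0$ for large $m$.

(a) We have $m\zeta_m\le m\eps_m\to0$. Lemmas~\ref{le:band} and~\ref{le:L0} therefore verify the assumptions of Corollary~\ref{cor:rate}.

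(b) Put $\ell_j=\log I_j^2$. Since $c\le I_j\le j\|f\|$ for large $j$, this sequence increases by at most $3\log M$ on $[M/2,3M]$ when $M$ is large. Let
\[
\lambda=\frac{18\log M}{\chi M}.
\]
Call $m\in[M,2M)$ bad if $\ell_{m+k}-\ell_{m-k}>\lambda k$ for some integer $k\in[1,M/2]$. To each bad $m$ attach one such interval $(m-k,m+k)$. By the Vitali covering lemma there is a disjoint subfamily, with radii $k_i$, whose threefold dilations cover all bad $m$. The number of bad $m$ is thus at most
\[
6\sum_ik_i\le18\lambda^{-1}\log M=\chi M .
\]

Let $m$ not be bad, and let $M$ be so large that $1\le1/\lambda\le M/2$. For $k\le1/\lambda$,
\[
I_{m+k}^2-I_{m-k}^2\le(e^{\lambda k}-1)I_{m-k}^2\le2\lambda kI_m^2 .
\]
It follows that
\[
\eps_m^2-\eps_{m+k}^2\le m^{-2}(I_{m+k}^2-I_m^2)\le2\lambda km^{-2}I_m^2,\qquad
W_m(k)^2=I_m^2-I_{m-k}^2\le2\lambda kI_m^2 .
\]
For $k>1/\lambda$ we use $\eps_m\le\|f\|$ and $W_m(k)\le I_m$. Inserting these bounds into \eqref{eq:zeta} and \eqref{eq:flux} gives
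\[
\frac{m\zeta_m}{I_m}\le C\bigl(\sqrt\lambda+M\lambda^t\bigr),\qquad
\frac{\|\xi_m\|}{I_m^2}\le C\Bigl(\frac\lambda M+\lambda^t\Bigr).
\]
The first bound tends to zero, so Lemma~\ref{le:L0} applies for large $M$. Since $t>2$, eventually $\lambda^t\le\lambda/M$. The claim follows from \eqref{eq:equiv}.
\end{proof}

\subsection{Proof of Proposition \ref{pr:sharp}}

Take $d(x)=1+x_2\varphi(x_1)$ with $\sup|\varphi|\le1/2$. Then $\bar d=1$ and $e_j=\tilde e_j$. Further, $\E[X_2\mid T]=\varphi(T)(1-T^2)/(p+1)$, and $\E[X_i\mid T]=0$ for $i>2$. By \eqref{eq:Asi},
\begin{equation}\label{eq:xi}
\|\xi_m\|=\frac1{p+1}\bigl|\langle f-f_m,\varphi\,(1-T^2)f_m'\rangle\bigr| .
\end{equation}

(a) Let $\varphi=1/2$. By \eqref{eq:geg2} and \eqref{eq:xi},
\[
\|\xi_m\|=\frac{mh_{m+1}}{2(p+1)}\,|c_mc_{m+1}| .
\]
For $G\in\cP_m$ we have $\E[G\mid T]=\E_0[Gd\mid T]\in V_{m+1}$, so $\zeta_m\le|c_{m+1}|$. Lemma~\ref{le:L0} now gives \eqref{eq:exact}.

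(b) For $j\ge1$ take $|c_j|=j^{-s-1/2}$, with the periodic sign pattern $+,+,-,-$. Then $\eps_m\asymp m^{-s}$ and $I_m\asymp1$, so \eqref{eq:exact} is of order $m^{-2s}$. The least favourable direction for the second coordinate is $q=(1-T^2)f'/(2p+2)$. By \eqref{eq:geg2}, its $j$th coefficient is
\[
\frac{(j+1+p)h_{j+1}c_{j+1}-(j-1)h_jc_{j-1}}{2p+2}.
\]
Since $c_{j+1}c_{j-1}<0$ for $j\ge2$, its modulus is of order $j^{1/2-s}$. Hence $\dist(q,V_m)\asymp m^{1-s}$.

(c) Choose rapidly increasing even integers $M_i$, and put $\lambda_i=(1-s)M_i^{-1}\log M_i$. Set
\[
j^2c_j^2=\lambda_i\exp\{\lambda_i(j-M_i/2)\}\qquad\text{for }M_i/2<j\le2M_i,
\]
and $c_j=0$ otherwise. On the $i$th block, $\sum c_j^2\le CM_i^{-2+3(1-s)/2}\le CM_i^{-2s}$. Thus $\eps_m=O(m^{-s})$.

Let $M_i\le m<2M_i$. The contribution of the $i$th block to $I_m^2$ is of order $\exp\{\lambda_i(m-M_i/2)\}$, which is at least $M_i^{(1-s)/2}$. It dominates the earlier blocks if $M_i$ grows fast enough. So $m^2c_m^2\asymp m^2c_{m+1}^2\asymp\lambda_iI_m^2$. Part (a) applies for large $i$, and gives a bias of order $\lambda_i/M_i\asymp M_i^{-2}\log M_i$.

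(d) It suffices to attain $M^{-2s}$ and $M^{-s-t}$ on whole blocks $[M,2M)$, and $m^{1-2s}$ along a subsequence. The first rate is attained in (b).

For $m^{1-2s}$, keep $\varphi=1/2$. Let $c_j=2^{-is}$ for $j\in\{2^i,2^i+1\}$, $i\ge1$, and $c_j=0$ otherwise. Then $\eps_m=O(m^{-s})$, and \eqref{eq:exact} is of order $m^{1-2s}$ at $m=2^i$.

For $M^{-s-t}$, choose even integers $n_i$ with $n_{i+1}\ge n_i^2$ and $n_1$ large. Let $\mathrm{Ch}_k$ be the Chebyshev polynomial of degree $k$, and put
\[
\varphi=\sum_in_i^{-t}\,\mathrm{Ch}_{n_i},\qquad f=T+\sum_in_i^{-s}e_{n_i+2}.
\]
Then $\sup|\varphi|\le1/2$, condition $(\mathbf{Cond}_X)$ holds with exponent $t$, and $\eps_m=O(m^{-s})$.

Let $i\ge2$ and $n_i/2\le m<n_i$. Then $(1-T^2)f_m'=1-T^2+\psi_i$, where $\psi_i$ has degree at most $n_{i-1}+3$ and $\|\psi_i\|\le C\sum_ln_l^{1-s}$. The terms of $\varphi$ with index below $i$ produce polynomials of degree at most $2n_{i-1}+3\le m$, so they do not contribute to \eqref{eq:xi}. The terms of $\varphi$ and $f$ with index above $i$ are of smaller order. The inner product in \eqref{eq:xi} therefore equals
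\[
n_i^{-s-t}\Bigl\{\langle e_{n_i+2},(1-T^2)\mathrm{Ch}_{n_i}\rangle+\langle e_{n_i+2},\psi_i\,\mathrm{Ch}_{n_i}\rangle+o(1)\Bigr\}.
\]
The leading coefficients of $\mathrm{Ch}_k$ and $e_k$ are $2^{k-1}$ and $(h_1\cdots h_k)^{-1}$. So the first term in braces is $-\frac18\prod_{j=1}^{n_i+2}(2h_j)$. By \eqref{eq:geg2} it converges to a nonzero limit that depends only on $p$. The second term is at most $\|\psi_i\|$ in absolute value, which is less than half the modulus of that limit if $n_1$ is large.

Hence $\|\xi_m\|\asymp n_i^{-s-t}$ for large $i$. Since $I_m\asymp1$ and $m\zeta_m\le m\eps_m\to0$, Lemma~\ref{le:L0} shows that the bias has the same order throughout $[n_i/2,n_i)$. \qed

\begin{thebibliography}{99}
\bibitem{A} Andresen, A. (2014). A result on the bias of sieve profile estimators. arXiv:1406.4045.
\bibitem{A2} Andresen, A. (2014). Finite sample analysis of profile M-estimation in the single index model. arXiv:1406.4052.
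\bibitem{AS} Andresen, A. and Spokoiny, V. (2014). Critical dimension in profile semiparametric estimation. \emph{Electron. J. Stat.} 8, 3077--3125.
\bibitem{BG} B{\l}asiok, J., Gopalan, P., Hu, L., Kalai, A. T. and Nakkiran, P. (2023). Loss minimization yields multicalibration for large neural networks. arXiv:2304.09424.
\bibitem{Chen} Chen, X. (2007). Large sample sieve estimation of semi-nonparametric models. \emph{Handbook of Econometrics} 6B, Chapter 76.
\bibitem{CLS} Chen, X., Liao, Z. and Sun, Y. (2014). Sieve inference on possibly misspecified semi-nonparametric time series models. \emph{J. Econometrics} 178, 639--658.
\bibitem{CCFS} Cheskidov, A., Constantin, P., Friedlander, S. and Shvydkoy, R. (2008). Energy conservation and Onsager's conjecture for the Euler equations. \emph{Nonlinearity} 21, 1233--1252.
\bibitem{DiN} Ding, Y. and Nan, B. (2011). A sieve M-theorem for bundled parameters in semiparametric models, with application to the efficient estimation in a linear model for censored data. \emph{Ann. Statist.} 39, 3032--3061.
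\bibitem{DL} DiPerna, R. J. and Lions, P.-L. (1989). Ordinary differential equations, transport theory and Sobolev spaces. \emph{Invent. Math.} 98, 511--547.
\bibitem{DN} Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. \emph{J. Multivariate Anal.} 50, 30--40.
\bibitem{DH} Dudeja, R. and Hsu, D. (2018). Learning single-index models in Gaussian space. \emph{Proceedings of the 31st Conference on Learning Theory}.
\bibitem{Gu} Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
\bibitem{MV} Murphy, S. A. and van der Vaart, A. W. (2000). On profile likelihood. \emph{J. Amer. Statist. Assoc.} 95, 449--465.
\bibitem{Pe} Petrushev, P. P. (1998). Approximation by ridge functions and neural networks. \emph{SIAM J. Math. Anal.} 30, 155--189.
\bibitem{Shen} Shen, X. (1997). On methods of sieves and penalization. \emph{Ann. Statist.} 25, 2555--2591.
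\bibitem{Sp} Spokoiny, V. (2025). Sharp bounds in perturbed smooth optimization. arXiv:2505.02002.
\bibitem{Sz} Szeg\H{o}, G. (1975). \emph{Orthogonal Polynomials}, 4th ed. American Mathematical Society.
\end{thebibliography}

\end{document}
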